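\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Networked Structure Leaves One Convention at a Time\\ in the Replicator Dynamics of Generic Role Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many social dilemmas, including the trust game, are role games: each agent carries an action for every role, and two agents who meet take different roles. In a well-mixed population, a generic role game can keep several strategies alive forever. We prove that the replicator equation on graphs behaves differently, for any number of roles and actions and any node degree $k\ge3$. For generic payoffs and almost every initial state, the population is nearly monomorphic during all but $O(\log T)$ of the first $T$ units of time. It either converges to a single strategy or changes its prevailing strategy $\Theta(\log T)$ times. In particular, it converges whenever the graph of pairwise invasions is acyclic. The logarithmic bound extends to generic extensive-form games if mutually neutral strategies are not distinguished. An analogue holds for generic symmetric games without roles when all mixed strategies are present. The results allow fines and rewards. For the trust game with punishment, we determine the long-run outcomes of almost all orbits, for all but finitely many values of the fine.
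\end{abstract}

\begin{IEEEkeywords}
Evolutionary dynamics, replicator equation on graphs, role game, Selten's theorem, trust game, incentives.
\end{IEEEkeywords}

\section{Introduction}

Networks and institutions both shape the behaviour that spreads among self-interested agents. The standard analytical tool for studying them together is the replicator equation on graphs \cite{ON}. Its form was derived by pair approximation and later obtained rigorously as a limit of stochastic models under weak selection \cite{CD,Chen}. Lim and Capraro \cite{LC} applied it to a trust game in which every agent may be investor or trustee. They classified the equilibria and found parameter ranges where punishment and network structure reinforce or obstruct each other.

Their conclusions about the fine needed to sustain trust rest on the local stability of equilibria. This raises a more basic question. Could a smaller fine sustain a stable mixture of good and bad behaviour, or an oscillation in which the two coexist? With four strategies a replicator equation can already have complicated attractors, and realistic role games have many more strategies.

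For well-mixed populations the answer is only partly known. Selten \cite{Selten} proved that evolutionarily stable strategies of role games are pure. In its dynamic counterpart, the two-population replicator equation preserves a volume, which excludes asymptotically stable mixed states \cite{EA,Hof,RW}. Neither result stops polymorphism from persisting. Two-population orbits can be periodic or chaotic \cite{HS,SAF}, and in a single population playing both roles an open set of orbits can converge to fully mixed equilibria \cite{GHS}. For structured populations there are studies of particular role games \cite{Marshall,Tarnita,LC}, of other kinds of asymmetry \cite{MH}, and of evolutionary stability \cite{DC}. We know of no global result for general role games there. The arguments for well-mixed populations do not carry over, because structure couples the roles of an agent and the volume is no longer preserved.

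We show that networked structure yields a much stronger conclusion than Selten's.
\begin{itemize}
\item In every role game on a graph, no polymorphic equilibrium or limit cycle is asymptotically stable (Corollary~\ref{cor:selten}).
\item For generic payoffs, in normal or extensive form, and almost every initial state, the heterozygosity among non-neutral strategies has integral $O(\log T)$ over $[0,T]$ (Theorem~\ref{thm:main}).
\item If in addition there are no ties, the prevailing strategies lie in one strongly connected component of the pairwise invasion graph, outside a time $O(\log T)$. The orbit converges or has $\Theta(\log T)$ changes of convention (Theorem~\ref{thm:graph}).
\item In a generic symmetric game with all mixed strategies present, the population variance has integral $O(\log^2T)$ for almost every exponential tilt of the initial density (Theorem~\ref{thm:mixed}).
\end{itemize}
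These statements concern selection without mutation, with strategies imitated as a whole. The logarithmic bound transfers to stochastic dynamics on large graphs when the population size tends to infinity first (Corollary~\ref{cor:stoch}).

The starting point is a coincidence in \cite{LC}. Each of the two isolated 3-morphic equilibria found there is unstable, but for a different reason: one can be invaded, while the other resists invasion and repels within its face. We show that a general law lies behind this. The network links actions across roles so as to raise the payoff of a strategy against itself, and this particular linkage makes the flow expand volume. In logarithmic coordinates only polynomially much volume is available, so typical orbits must avoid the states where expansion occurs.

Several ingredients have precedents. Epistatic selection is known to build linkage \cite{Fel}, and the concentration in Lemma~\ref{lem:follow} is akin to that of entropy-penalised linear programs \cite{CSM}. Volume expansion has been used for discrete-time learning in zero-sum games \cite{CP}. Preference graphs constrain the attractors of well-mixed dynamics \cite{BS}, though they do not determine them \cite{BP}. That relatedness separates mixed strategies from polymorphisms goes back to the hawk--dove game \cite{Grafen,HMS}.

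\section{Model: Role Games on Graphs}

There are $m\ge2$ roles, and role $\rho$ has a finite action set $S_\rho$. A strategy is a list $i=(i_1,\dots,i_m)\in S=S_1\times\dots\times S_m$, and $n=|S|\ge2$. Two agents who meet occupy different roles. The payoff of $i$ against $j$ is
\begin{equation}\label{eq:role}
a_{ij}=\sum_{\rho\ne\sigma}u_{\rho\sigma}(i_\rho,j_\sigma),
\end{equation}
where the table $u_{\rho\sigma}$ gives the payoff of role $\rho$ against role $\sigma$, weighted by the probability of that assignment. We write $A=[a_{ij}]$, and $W_i=a_{ii}$ for the welfare of a population that uses only $i$.

A function on $S$ is \emph{additive} if it has the form $i\mapsto\sum_\rho h_\rho(i_\rho)$. It is additive on $F\subseteq S$ if it agrees on $F$ with an additive function. We call the game \emph{nondegenerate} if, on every set $F$ on which $W$ is additive, each function $i\mapsto u_{\rho\sigma}(i_\rho,i_\sigma)$ is additive too.

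\begin{proposition}\label{prop:generic}
For each $\rho<\sigma$, let $u_{\rho\sigma}$ and the transpose of $u_{\sigma\rho}$ range over a linear space $L_{\rho\sigma}$ of functions on $S_\rho\times S_\sigma$. The degenerate games lie in a finite union of proper subspaces.
\end{proposition}

\begin{proof}
For each $F$, the games for which $W$ is additive on $F$ form a subspace. If it is proper, discard it. If it is the whole space, setting all tables but one to zero shows that every admissible table is additive on $F$.
\end{proof}

Thus generic normal-form games are nondegenerate. So are games on a fixed tree with generic terminal payoffs, and games in which only some pairs of roles meet.

\subsection{Incentives}

An institution may impose fines or rewards that depend on the roles and actions in an encounter, and may levy a flat tax. These change only the tables $u_{\rho\sigma}$, so the net payoff is again of the form \eqref{eq:role}. We take $A$ to be the net payoff.

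\subsection{Evolutionary Game Dynamics on Graphs}

Let $x$ be the vector of strategy frequencies, and write $x(F)=\sum_{i\in F}x_i$. The replicator equation on graphs is the replicator equation for the matrix with entries $a_{ij}+\alpha(W_i-W_j)+\beta(a_{ij}-a_{ji})$. On a regular graph of degree $k\ge3$, the coefficients of \cite{ON} are $\alpha=1/(k-2)$ and
\[
\beta=\frac1{k-2},\qquad \beta=\frac1{(k+1)(k-2)},\qquad \beta=\frac3{(k+3)(k-2)}
\]
for birth--death, death--birth and imitation updating, respectively. A well-mixed population has $\alpha=\beta=0$. Unless stated otherwise, \emph{we assume only that $\alpha>0$}, and $\beta$ is any real number.

Subtracting a constant from each column gives the equivalent matrix $G=[g_{ij}]$, where
\begin{equation}\label{eq:g}
g_{ij}=a_{ij}-a_{jj}+\alpha(W_i-W_j)+\beta(a_{ij}-a_{ji})
\end{equation}
is the growth rate of a rare $i$ among residents $j$. Put
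\[
w_{ij}=W_i+W_j-a_{ij}-a_{ji}=-(g_{ij}+g_{ji}),\qquad
D(x)=\tfrac12\sum_{i,j}w_{ij}x_ix_j=-x\cdot Gx .
\]
The dynamics are
\begin{equation}\label{eq:rep}
\dot x_i=x_i\big((Gx)_i+D(x)\big).
\end{equation}

The \emph{invasion graph} has vertex set $S$ and an arc $j\to i$ whenever $g_{ij}>0$. A \emph{sink} is a vertex with no outgoing arc. A \emph{tie} is a pair $i\ne j$ with $g_{ij}=0$. Generic normal-form games have no ties if $1+\alpha+\beta\neq0$, since a unit bonus for an action used by $i$ but not by $j$ changes $g_{ij}$ by $1+\alpha+\beta$.

Strategies $i,j$ are \emph{neutral} if $g_{ij}=g_{ji}=0$. This happens when they differ only at decisions that they never reach against themselves or each other. We measure polymorphism by the heterozygosity
\[
H(x)=\sum_{(i,j)\text{ not neutral}}x_ix_j .
\]
Without ties, $H=1-\sum_ix_i^2$.

Below, ``almost every'' refers to Lebesgue measure. The letters $K$ and $c$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, may depend on the game, on $\alpha,\beta$ and on the initial state, but not on time.

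\section{Equilibria and Stability}

\subsection{Linkage between Roles}

For an additive function $\eta$, let
\[
\Psi^\eta_i=\max_j(W_j+\eta_j)-W_i-\eta_i\ \ge0 .
\]
We call the zero set of $\Psi^\eta$ a \emph{cell}. By linear programming duality, a state supported in a cell maximises $\sum_ix_iW_i$ among all states with the same action frequencies in each role. For two roles, it is an optimal transport plan.

\begin{lemma}\label{lem:cell}
Let $F$ be a cell.
\begin{enumerate}
\item[(a)] If $i,j\in F$, then $w_{ij}\ge0$.
\item[(b)] If the game is nondegenerate, there is $\Phi\in\R^S$ such that $g_{ij}=\Phi_i-\Phi_j$ whenever $i,j\in F$ and $w_{ij}=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F$ be the zero set of $\Psi^\eta$, and let $i,j\in F$. Form a random strategy $l$ by taking $l_\rho=i_\rho$ or $l_\rho=j_\rho$ with probability $1/2$, independently for each role. Each term of \eqref{eq:role} involves two different roles, so
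\[
\E W_l=\tfrac14(a_{ii}+a_{ij}+a_{ji}+a_{jj})=\tfrac12(W_i+W_j)-\tfrac14w_{ij}.
\]
Also $\E\eta_l=(\eta_i+\eta_j)/2$. Hence $w_{ij}=4\,\E\Psi_l^\eta\ge0$, which is (a). Moreover, if $w_{ij}=0$, then every possible value of $l$ lies in $F$.

On $F$, the function $W$ equals a constant minus $\eta$, so it is additive there. Nondegeneracy gives functions $h_{\rho\sigma\tau}$ with
\[
u_{\rho\sigma}(l_\rho,l_\sigma)=\sum_\tau h_{\rho\sigma\tau}(l_\tau)\qquad(l\in F).
\]
Put $V_l=\sum_{\rho\ne\sigma}h_{\rho\sigma\rho}(l_\rho)$. Suppose $w_{ij}=0$. The strategy obtained from $j$ by replacing $j_\rho$ with $i_\rho$ lies in $F$, and therefore
\[
u_{\rho\sigma}(i_\rho,j_\sigma)-u_{\rho\sigma}(j_\rho,j_\sigma)=h_{\rho\sigma\rho}(i_\rho)-h_{\rho\sigma\rho}(j_\rho).
\]
Summing gives $a_{ij}-a_{jj}=V_i-V_j$, and likewise $a_{ji}-a_{ii}=V_j-V_i$. By \eqref{eq:g}, the function $\Phi=(1+2\beta)V+(\alpha-\beta)W$ satisfies (b).
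\end{proof}

The next lemma is where the network acts. It confines the population to a cell, and that cell needs to be changed only on a logarithmic time scale.

\begin{lemma}\label{lem:follow}
For every interior orbit there are $q>1$ and cells $F_0,F_1,\dots$ such that
\[
\sum_{i\notin F_\ell}x_i(t)\le Ke^{-ct}\qquad\text{for all }\ell\ge0\text{ and }t\in[q^\ell,q^{\ell+1}].
\]
\end{lemma}

\begin{proof}
For nonempty $F\subseteq S$, let $\gamma_F=\inf_\eta\max_{i\in F}\Psi^\eta_i$. This is the value of a feasible linear program that is bounded below by $0$, so it is attained. Thus $\gamma_F=0$ exactly when $F$ is contained in a cell. Choose $\gamma>0$ smaller than every positive $\gamma_F$. Then for every $\eta$ the set $\{i:\Psi_i^\eta\le\gamma\}$ is contained in a cell.

Up to a term independent of $i$,
\begin{equation}\label{eq:fit}
(Gx)_i=\alpha W_i+(Mx)_i,\qquad M=(1+\beta)A-\beta A^{\top}.
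\end{equation}
By \eqref{eq:role}, the function $i\mapsto(Mx)_i$ is additive. Integrating \eqref{eq:rep} gives
\[
x_i(t)\propto x_i(0)\exp\big(-\alpha t\,\Psi_i^{\eta(t)}\big),\qquad \eta(t)=\frac1{\alpha t}\int_0^tMx(s)\,ds .
\]
If $\|Mx\|_\infty\le\alpha L$ on the simplex, then $\|\dot\eta(t)\|_\infty\le2L/t$. So on $[q^\ell,q^{\ell+1}]$ each $\Psi_i^{\eta(t)}$ varies by at most $4L\log q$. Choose $q>1$ so that this is at most $\gamma/2$, and let $F_\ell$ be a cell containing $\{i:\Psi_i^{\eta(q^\ell)}\le\gamma\}$.

If $i\notin F_\ell$, then $\Psi_i^{\eta(t)}\ge\gamma/2$ throughout the interval. Comparing $i$ with a strategy at which $\Psi^{\eta(t)}$ vanishes gives $x_i(t)\le e^{-\alpha\gamma t/2}/\min_jx_j(0)$.
\end{proof}

\subsection{No Stable Polymorphic Equilibrium or Cycle}

\begin{lemma}\label{lem:volume}
Let $v(t,y)$ be a smooth bounded vector field on $\R^d$, for $t\ge0$. For almost every $y(0)$, the solution of $\dot y=v(t,y)$ satisfies
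\[
\int_0^T\operatorname{div}v(t,y(t))\,dt\le(d+1)\log T
\]
for all sufficiently large $T\in\{2,4,8,\dots\}$.
\end{lemma}

\begin{proof}
Fix a ball $B$. For $T\ge1$, its image under the flow has volume at most $KT^d$, because $v$ is bounded. By Liouville's formula, this volume is $\int_B\exp(\int_0^T\operatorname{div}v\,dt)\,dy(0)$. The part of $B$ on which the inequality fails at time $T$ therefore has measure at most $K/T$. Apply the Borel--Cantelli lemma, and exhaust $\R^d$ by balls.
\end{proof}

\begin{proposition}\label{prop:w}
In every role game, almost every orbit satisfies
\[
\int_0^T\sum_{i,j}|w_{ij}|\,x_ix_j\,dt=O(\log T).
\]
\end{proposition}

\begin{proof}
Number the strategies $1,\dots,n$, and use the coordinates $y_i=\log(x_i/x_n)$ for $i<n$. The vector field $\dot y_i=(Gx)_i-(Gx)_n$ is bounded. Since $\partial x_j/\partial y_i=x_j(\delta_{ij}-x_i)$ and $g_{ii}=0$, its divergence is
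\begin{equation}\label{eq:div}
\sum_{i=1}^n\sum_{j=1}^n(g_{ij}-g_{nj})x_j(\delta_{ij}-x_i)
=-(Gx)_n-x\cdot Gx+(Gx)_n=D(x).
\end{equation}
Here the term $i=n$ could be included because it is zero.

By Lemmas~\ref{lem:cell}(a) and \ref{lem:follow}, each pair with $w_{ij}<0$ has $x_ix_j\le Ke^{-ct}$. Hence
\[
\tfrac12\sum_{i,j}|w_{ij}|x_ix_j\le D(x)+Ke^{-ct}.
\]
Lemma~\ref{lem:volume} gives the bound when $T$ is a power of $2$. The integrand is nonnegative, so the bound follows for all $T$.
\end{proof}

This already extends the dynamic form of Selten's theorem to graphs, with no genericity assumption.

\begin{corollary}\label{cor:selten}
In every role game, no nonempty compact invariant set in the relative interior of a face with two or more strategies is asymptotically stable under \eqref{eq:rep}. The face may be the whole simplex.
\end{corollary}

\begin{proof}
Suppose that $\Lambda$ is such a set, in the face spanned by $F$, and is asymptotically stable. Its basin contains an orbit satisfying Proposition~\ref{prop:w}. Along that orbit the $x_i$ with $i\in F$ stay bounded away from zero, so $w_{ij}=0$ for all $i,j\in F$. By \eqref{eq:div} applied to the face, the flow there preserves volume in logarithmic coordinates. A small compact neighbourhood of $\Lambda$ in the face has larger volume than $\Lambda$, yet is attracted to $\Lambda$ uniformly. This is a contradiction.
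\end{proof}

\subsection{1-Morphic States Prevail}

\begin{theorem}\label{thm:main}
Let the role game be nondegenerate and let $\alpha>0$. For almost every initial state, the solution of \eqref{eq:rep} satisfies
\begin{equation}\label{eq:main}
\int_0^TH(x(t))\,dt=O(\log T).
\end{equation}
\end{theorem}

\begin{proof}
Take an interior orbit satisfying Proposition~\ref{prop:w}, with $q$ and $F_\ell$ as in Lemma~\ref{lem:follow}. For $t\in[q^\ell,q^{\ell+1})$, call a pair $(i,j)$ \emph{good} if $i,j\in F_\ell$ and $w_{ij}=0$. Let $R(t)$ be the sum of $x_ix_j$ over all other pairs. Proposition~\ref{prop:w} and Lemma~\ref{lem:follow} give $\int_1^TR\,dt=O(\log T)$.

Fix one function $\Phi$ from Lemma~\ref{lem:cell}(b) for each cell. There are finitely many cells, so the constants below do not depend on $\ell$. On the $\ell$-th interval, use the function for $F_\ell$ and write $g_{ij}=\Phi_i-\Phi_j+z_{ij}$. Then $z_{ij}=0$ for good pairs, and \eqref{eq:rep} gives
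\[
\frac d{dt}(\Phi\cdot x)=\Var_x\Phi+\sum_{i,j}(\Phi_i-\Phi\cdot x)\,z_{ij}x_ix_j\ \ge\ \Var_x\Phi-KR,
\]
where $\Var_x\Phi=\frac12\sum_{i,j}(\Phi_i-\Phi_j)^2x_ix_j$.

A good pair that is not neutral has $\Phi_i\ne\Phi_j$. Thus $H\le R+K\Var_x\Phi$. Since $\Phi\cdot x$ is bounded,
\[
\int_{q^\ell}^{q^{\ell+1}}H\,dt\le K+K\int_{q^\ell}^{q^{\ell+1}}R\,dt .
\]
Summing over the $O(\log T)$ intervals that meet $[1,T]$ proves \eqref{eq:main}.
\end{proof}

In a game without ties, it follows that for every $\varepsilon>0$ a single strategy has frequency above $1-\varepsilon$ outside a set of times of length $O(\log T)$. In particular, the long-run statistics of almost every orbit are carried by the vertices of the simplex.

\subsection{Succession of Conventions}

We next identify the strategies that prevail. Since neutral pairs contribute nothing to $D$ or to \eqref{eq:rep},
\begin{equation}\label{eq:speed}
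|D(x)|\le KH(x),\qquad \sum_i|\dot x_i|\le KH(x).
\end{equation}

\begin{lemma}\label{lem:trap}
Let an interior orbit satisfy \eqref{eq:main}. Let $S'\subseteq S$ contain no tie, and suppose $x(S')\to1$. Then the invasion graph restricted to $S'$ has a strongly connected component $Q$ with
\[
\int_0^Tx(S'\setminus Q)\,dt=O(\log T).
\]
If $Q=\{i\}$, then $i$ is a sink and $x_i\to1$.
\end{lemma}

\begin{proof}
Call $U\subseteq S'$ \emph{closed} if no arc leads from $U$ to $S'\setminus U$. Let $U$ be closed, nonempty and different from $S'$, and put $y=x(S'\setminus U)$. We have $g_{lj}<0$ for $l\in S'\setminus U$ and $j\in U$. So there are $\delta\in(0,1)$ and $t_0$, independent of $U$, such that
\begin{equation}\label{eq:y}
\frac d{dt}\log y\le-c+KH\qquad\text{whenever }t\ge t_0\text{ and }y\le\delta .
\end{equation}

We claim that either $x(U)\to1$, or the time in $[0,T]$ during which $y<\delta$ is $O(\log T)$. If $y<\delta$ at all large times, then \eqref{eq:y} and \eqref{eq:main} give $y\to0$. Otherwise, every maximal interval $(t_1,t_2)\subset(t_0,\infty)$ on which $y<\delta$ is bounded, and $y(t_2)=\delta\ge y(t_1)$. By \eqref{eq:y},
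\[
c\,(t_2-t_1)\le K\int_{t_1}^{t_2}H\,dt .
\]
In particular $t_2-t_1=O(\log t_2)$, so for large $T$ an interval that starts before $T$ ends before $2T$. Summing over these intervals proves the claim.

Let $U_0$ be the intersection of all closed sets $U$ with $x(U)\to1$. Then $U_0$ is closed and $x(U_0)\to1$. Let $Q$ consist of those $i\in U_0$ from which all of $U_0$ can be reached within $S'$.

For $i\in S'\setminus Q$, the time in $[0,T]$ during which $x_i>1-\delta$ is $O(\log T)$. If $i\notin U_0$, this holds because $x_i\to0$. If $i\in U_0\setminus Q$, the strategies reachable from $i$ form a closed proper subset $U$ of $U_0$. Then $x(U)\not\to1$, and the claim applies.

At large times with $x_i\le1-\delta$, we have $x(S'\setminus\{i\})\ge\delta/2$, and hence $x_i\le2H/\delta$. Therefore $\int_0^Tx_i\,dt=O(\log T)$ for every $i\in S'\setminus Q$. It follows that $Q$ is nonempty, and by its definition it is a strongly connected component.

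If $Q=\{i\}$, the time average of $x$ tends to the vertex $i$. By \eqref{eq:rep} and \eqref{eq:speed}, $T^{-1}\log x_j(T)\to g_{ji}$ for every $j$, which forces $g_{ji}\le0$. So $i$ is a sink, $U_0=\{i\}$ and $x_i\to1$.
\end{proof}

The \emph{convention} at time $t$ is the last strategy to have had frequency at least $2/3$. Let $N(T)$ be the number of changes of convention up to time $T$.

\begin{theorem}\label{thm:graph}
Let the role game be nondegenerate and without ties, and let $\alpha>0$. For almost every initial state, the invasion graph has a strongly connected component $Q$ such that
\[
\int_0^T\Big(1-\max_{i\in Q}x_i(t)\Big)dt=O(\log T),
\]
and one of the following holds.
\begin{enumerate}
\item[(a)] $Q$ is a single sink, and the orbit converges to it exponentially fast.
\item[(b)] $|Q|\ge2$, and both $N(T)$ and $\int_0^TH\,dt$ are $\Theta(\log T)$.
\end{enumerate}
In particular, if the invasion graph is acyclic, almost every orbit converges to a sink.
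\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:trap} with $S'=S$. The first assertion follows from
\[
1-\max_{i\in Q}x_i\le H+x(S\setminus Q).
\]
The eigenvalues at a vertex $i$ are the numbers $g_{ji}$, $j\neq i$. So a sink is exponentially stable, and $|Q|=1$ gives (a).

Suppose $|Q|\ge2$. The orbit does not converge to a sink, since that sink would belong to $Q$ and is a component by itself. At each change of convention, the outgoing strategy has lost frequency at least $1/3$, and these losses occur in disjoint time intervals. By \eqref{eq:speed},
\[
N(T)\le K\int_0^TH\,dt=O(\log T).
\]

For the lower bound, let $g_0$ be the smallest positive entry of $G$. Choose $K_0$ with $\log x_j(t)\ge-K_0(1+t)$ for all $j$ and $t$, and fix $\lambda>1+K_0/g_0$. We show that $[t,\lambda t]$ contains a change of convention for all large $t$.

By \eqref{eq:main}, some strategy $i$ reaches frequency $2/3$ in this interval. Suppose that no other does. Then throughout the interval
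\[
H\ge\sum_{j\ne i}x_j(1-x_j)\ge(1-x_i)/3,
\]
so $\int_t^{\lambda t}(1-x_i)\,ds=O(\log t)$. If $i$ is a sink and $t$ is large, the orbit enters its basin, which we have excluded. Otherwise some $j$ has $g_{ji}\ge g_0$, and
\[
\log x_j(\lambda t)\ge-K_0(1+t)+g_0(\lambda-1)t-O(\log t)>0
\]
for large $t$. This is impossible. Hence $N(T)\ge c\log T$ for large $T$, and (b) follows.
\end{proof}

\subsection{Sharpness}

Take two roles with actions $\pm1$, and let $a_{ij}=2i_1j_2-i_2j_1$. Role 1 wants to match its opponent and role 2 wants to mismatch. Here $W_i=i_1i_2$. Every function is additive on a proper subset of $S$, and $W$ is not additive on $S$, so the game is nondegenerate.

\subsubsection{The logarithm is attained}
The mutants that differ from a resident $j$ in role 1, in role 2 and in both roles have growth rates
\[
-(4+2\alpha+6\beta)W_j,\qquad(2-2\alpha+6\beta)W_j,\qquad-2W_j .
\]
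For every $k\ge3$ and all three update rules, there are no ties and no sinks. Thus almost every orbit falls under Theorem~\ref{thm:graph}(b).

\subsubsection{The network is needed}
Let $\alpha=\beta=0$, and write $x_i\propto\exp(\kappa i_1i_2+\theta_1i_1+\theta_2i_2)$. Then $\dot\kappa=0$, $\dot\theta_1=2\,\E_xi_2$ and $\dot\theta_2=-\E_xi_1$. At $\theta=0$, the Jacobian in $\theta$ has trace $\tanh\kappa$ and determinant $2(1-\tanh^2\kappa)$. So an open set of states with $\kappa<0$ converges to fully mixed equilibria, as in \cite{GHS}. On a graph, $\dot\kappa=\alpha$, which carries every interior orbit out of the region $\kappa<0$.

\subsubsection{Nondegeneracy is needed}
For $a_{ij}=i_1j_2-i_2j_1$ we have $W=0$ and $G=(1+2\beta)A$. The product of the four frequencies is conserved. For $\beta\ge0$, it follows that $H$ stays bounded away from zero on every interior orbit.

\subsection{Stochastic Dynamics on Large Graphs}

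\begin{corollary}\label{cor:stoch}
Let the role game be nondegenerate and let $\alpha>0$. Suppose that simplex-valued processes $X^N$ converge in distribution, uniformly on bounded time intervals, to a solution of \eqref{eq:rep} whose initial state has a density. Then for every $\varepsilon>0$ there is $K$ such that, for all $T\ge2$,
\[
\limsup_{N\to\infty}\ \mathbb P\Big(\int_0^TH(X^N(t))\,dt\ge K\log T\Big)\le\varepsilon .
\]
\end{corollary}

\begin{proof}
For the limit process, $\sup_{T\ge2}(\log T)^{-1}\int_0^TH\,dt$ is almost surely finite by Theorem~\ref{thm:main}. The integral is a continuous functional of the path, so the portmanteau theorem applies.
\end{proof}

The convergence hypothesis is known, after a rescaling of time, for agent-based models without mutation. Cox and Durrett \cite[Theorem~6]{CD} prove it for birth--death and death--birth updating on the torus of side $L$ in dimension $d\ge3$, with selection intensity $L^{-d}\ll w\ll L^{-2}$. There $\alpha$ is a ratio of positive coalescence probabilities.

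Chen \cite[Theorem~2.2]{Chen} proves it for death--birth updating on sequences of weighted graphs, not necessarily regular, that satisfy his conditions (a)--(d). In his notation, $\alpha=\bar\kappa_{(2,3)|0}/\bar\kappa_{0|2|3}-1$. The corollary therefore applies to his model when $w_\infty>0$ and $\bar\kappa_{(2,3)|0}>\bar\kappa_{0|2|3}>0$.

\section{Games without Roles}

Without roles, pure strategies can coexist stably on a graph, as hawks and doves do \cite{ON}. What the roles supplied in Lemma~\ref{lem:cell} was a strategy intermediate between $i$ and $j$. Randomisation supplies such strategies in any game.

Let $A$ now be any $n\times n$ matrix. Each agent carries a mixed strategy $\xi$ in the simplex $\Delta$, and the payoff is $\xi\cdot A\zeta$. Put $W(v)=v\cdot Av$ for $v\in\R^n$. The state is a probability measure $\mu_t$ on $\Delta$, with mean $\bar\xi$ and covariance matrix $\Sigma$. It follows the replicator equation with the transformed payoff of Section~II. As in \eqref{eq:fit}, the fitness of $\xi$ is $\alpha W(\xi)+\xi\cdot M\bar\xi$, up to a common term.

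For $F\subseteq\{1,\dots,n\}$ with $|F|\ge2$, let $T_F$ be the space of vectors supported on $F$ whose coordinates sum to zero. We assume that the quadratic form $W$ is nondegenerate on every $T_F$. This excludes only the zeros of finitely many polynomials in $A$, none of which vanishes at the identity matrix.

\begin{theorem}\label{thm:mixed}
Under this assumption, let $\alpha>0$, and let $\nu$ be a probability measure on $\Delta$ whose density is bounded above and away from zero. For almost every $\theta\in\R^n$, the solution with $\mu_0(d\xi)\propto e^{\theta\cdot\xi}\nu(d\xi)$ satisfies
\[
\int_0^T\tr\Sigma(t)\,dt=O(\log^2T).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: volume.} The solution is
\[
\mu_t(d\xi)\propto e^{\alpha tW(\xi)+\theta(t)\cdot\xi}\,\nu(d\xi),\qquad \dot\theta=M\bar\xi,\qquad\theta(0)=\theta .
\]
This vector field for $\theta(t)$ is smooth and bounded. Since $\partial\bar\xi/\partial\theta=\Sigma$ is symmetric, its divergence is $D=\tr(M\Sigma)=\tr(A\Sigma)$. By Lemma~\ref{lem:volume}, for almost every $\theta$ we have $\int_2^TD\,dt\le K\log T$ when $T$ is a large power of $2$.

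\emph{Step 2: concentration.} For $t\ge2$, write $\mu_t\propto e^{-\alpha t\Psi_t}\nu$, where $\Psi_t+W$ is affine and $\min_\Delta\Psi_t=0$. As $\theta(t)/t$ is bounded, the functions $\Psi_t$ are uniformly Lipschitz and uniformly bounded. Hence $\nu\{\Psi_t\le1/t\}\ge ct^{1-n}$, and the normalising constant of $\mu_t$ is at least $ct^{1-n}$. It follows that $\mu_t\{\Psi_t\ge n\log t/(\alpha t)\}\le K/t$, and so
\begin{equation}\label{eq:gibbs}
\E_{\mu_t}\Psi_t\le K\,\frac{\log t}{t}.
\end{equation}

\emph{Step 3: a midpoint inequality.} Let $\Psi\ge0$ on $\Delta$, with $\Psi+W$ affine. If $\zeta\pm v\in\Delta$, then
\begin{equation}\label{eq:mid}
2\Psi(\zeta)=\Psi(\zeta+v)+\Psi(\zeta-v)+2W(v).
\end{equation}
We claim that, with $K$ depending only on $A$,
\begin{equation}\label{eq:coerc}
\|v\|_\infty^2\le K\big[\Psi(\zeta+v)+\Psi(\zeta-v)+\Psi(\zeta)\big].
\end{equation}
Let $s=\|v\|_\infty>0$. For a small $\delta<1/n$, put $F=\{i:|v_i|\ge\delta s\}$. The coordinates of $v$ sum to zero, so $|F|\ge2$, and $v$ is within $n\delta s$ of $T_F$ in the maximum norm.

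Suppose that $W$ is negative definite on $T_F$. If $\delta$ is small enough in terms of $A$, then $W(v)\le-cs^2$, and \eqref{eq:mid} gives $\Psi(\zeta+v)+\Psi(\zeta-v)\ge2cs^2$.

Otherwise, nondegeneracy provides a fixed $z_F\in T_F$ with $\|z_F\|_\infty=1$ and $W(z_F)>0$. For $i\in F$ we have $\zeta_i\ge|v_i|\ge\delta s$, so $\zeta\pm\delta sz_F\in\Delta$. Applying \eqref{eq:mid} to $\delta sz_F$ gives $\Psi(\zeta)\ge\delta^2s^2W(z_F)$. This proves \eqref{eq:coerc}.

\emph{Step 4: conclusion.} Draw $\xi,\xi'$ independently from $\mu_t$, and put $\zeta=(\xi+\xi')/2$ and $v=(\xi-\xi')/2$. Then $\E W(v)=D/2$ and $\E\|v\|_2^2=\frac12\tr\Sigma$. By \eqref{eq:mid}, $\E\Psi_t(\zeta)=\E_{\mu_t}\Psi_t+D/2$. Taking expectations in \eqref{eq:coerc} yields
\[
\tr\Sigma\le K\big(3\,\E_{\mu_t}\Psi_t+D/2\big).
\]
Integrate, using Step~1 and \eqref{eq:gibbs}. This gives the bound for powers of $2$, and hence for all $T$.
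\end{proof}

Individual agents may still randomise. But outside a set of times of density zero, nearly all of them randomise in nearly the same way.

\section{Interference and Synergy}

We return to role games. Corollary~\ref{cor:selten} shows that no fixed scheme of incentives makes a mixture of compliant and noncompliant agents asymptotically stable.

More is true for a generic normal-form game with $\beta\ge0$. Consider net payoffs $A+pP$, where $P$ is a fixed schedule of the form \eqref{eq:role} and $p$ is its strength. This line meets each exceptional subspace at most once, so Theorem~\ref{thm:graph} applies for all but finitely many $p$. A target strategy then attracts a set of positive measure if and only if it is a sink. It attracts almost every orbit if it is the only sink and the invasion graph is acyclic. Both conditions depend only on the signs of the numbers $g_{ij}$, which are affine in $p$.

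The trust game of \cite{LC} has ties, and we treat it with Theorem~\ref{thm:main}. An investor invests ($I$) or does not ($N$), and a trustee is trustworthy ($T$) or untrustworthy ($U$). Without investment, both get $0$. After investment, both get $r\in(0,1)$ if the trustee is trustworthy. Otherwise the investor gets $-1$ and the trustee gets $1-p$, where $p\ge0$ is the fine. Define
\[
p_*=\max\left\{\frac{1+2\beta-(1+2\alpha)r}{1+\alpha+\beta},\ \frac{1+2\beta-2(1+\alpha)r}{1+\beta}\right\}.
\]
For imitation updating, these two numbers are the local stability thresholds $p_{1,b}$ and $p_{1,a}$ of \cite{LC}. They also have a global meaning.

\begin{theorem}\label{thm:trust}
Let $\alpha,\beta>0$. For all but finitely many $p\ge0$, almost every orbit of the trust game converges either to $IT$ or to a point of the edge $NT$--$NU$, where nobody invests. If $p<p_*$, only the second outcome occurs. If $p>p_*$, then $IT$ is asymptotically stable.
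\end{theorem}

\begin{proof}
The welfares of $IT,IU,NT,NU$ are $2r,-p,0,0$. Since $2r+p>0$, the function $W$ is not additive on $S$, so the game is nondegenerate. Put
\[
\iota=x_{IT}+x_{IU},\qquad\tau=x_{IT}+x_{NT},\qquad b=1+2\beta-\beta p,\qquad d=b-p-r,
\]
and $\varphi=r\tau-b(1-\tau)$. By \eqref{eq:fit}, the fitnesses are, up to a common term,
\[
f_{IT}=2\alpha r+\varphi,\qquad f_{IU}=-\alpha p+\varphi+d\iota,\qquad f_{NT}=0,\qquad f_{NU}=d\iota .
\]
Hence $g_{NT,IT}=-(1+2\alpha)r<0$, and
\begin{align*}
g_{IU,IT}&=-g_{IT,IU}=d-\alpha(p+2r), & g_{NU,IT}&=d-(1+2\alpha)r,\\
g_{NU,IU}&=-g_{IU,NU}=b+\alpha p, & g_{IT,NU}&=2\alpha r-b .
\end{align*}
All eigenvalues at $IT$ are negative if $p>p_*$. If $p<p_*$, one is positive, and no interior orbit converges to $IT$.

Exclude the finitely many $p$ at which $d$ or one of the displayed rates vanishes. Take an interior orbit satisfying \eqref{eq:main}, and note that $\frac d{dt}\log(x_{NU}/x_{NT})=d\iota$. There are three cases.

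\emph{Case $\int_0^\infty\iota\,dt<\infty$.} Since $\iota$ is Lipschitz, $\iota\to0$. The ratio $x_{NU}/x_{NT}$ converges, so the orbit converges to a point of the edge.

\emph{Case $\int_0^\infty\iota\,dt=\infty$ and $d<0$.} Then $x_{NU}\to0$. Also $f_{IT}-f_{IU}\ge\alpha(p+2r)$, so $x_{IU}\to0$. Thus $\tau\to1$ and $f_{IT}-f_{NT}\to(1+2\alpha)r>0$, which gives $x_{IT}\to1$.

\emph{Case $\int_0^\infty\iota\,dt=\infty$ and $d>0$.} Then $x_{NT}\to0$, and Lemma~\ref{lem:trap} applies to $S'=\{IT,IU,NU\}$. Since $b>d>0$, there is an arc $IU\to NU$ and none in the opposite direction. The only possible cycles are therefore $IT\to NU\to IT$ and $IT\to IU\to NU\to IT$. They are excluded by
\[
g_{NU,IT}+g_{IT,NU}=-p-2r<0,\qquad g_{IU,IT}+g_{IT,NU}=-(1+\alpha)p-r<0 .
\]
So the orbit converges to a sink, which must be $IT$ or $NU$.
\end{proof}

Outside the finite exceptional set, a fine below $p_*$ thus sustains no trust on any set of initial states of positive measure, whether steadily or in oscillations. In a well-mixed population the local threshold is $1-r$. The network lowers the required fine exactly when
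\[
p_*<1-r\iff \beta<\alpha\ \text{ and }\ \beta(1+r)<(1+2\alpha)r .
\]
This holds for $r>3/(k^2+3k-3)$ under imitation and for $r>1/(k^2+k-1)$ under death--birth updating. It never holds under birth--death updating. Synergy and interference change which conventions are stable, while in both regimes the population is governed by one convention at a time, up to neutral variation.

Our proofs use the absence of mutation and of recombination between roles, and Corollary~\ref{cor:stoch} takes the population size to infinity before the time horizon. It remains open how much polymorphism small rates of mutation or role-by-role imitation can restore, and whether a similar law holds for encounters among three or more agents.

\end{document}
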